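# Hidden Privacy Levels in Offline Alignment: The Second Response Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private alignment methods such as SquareχPO debias randomized response with a factor $c(\epsilon)$, so they must be told the privacy level. We ask what happens when each annotator picks her own level in $[\epsilon,\bar\epsilon]$ and keeps it secret. The answer depends on when she picks it. If she has read the prompt and one response, secrecy costs nothing in the minimax sense: for $N$ bounded reward models and single-policy concentrability $C$, the optimal rate remains $c(\epsilon)\sqrt{C\log N/n}$. If she has read both responses, the optimal rate slows to $n^{-1/3}$ and the sample complexity becomes quadratic in $C$, although every label is at least as clean as before. We determine this rate up to constants for every range of levels. Under general preferences, the first order still allows an $n^{-1/2}$ rate, while the second rules out consistency. We also show that no replacement of the loss in SquareχPO attains the first rate. All upper bounds come from one least-squares procedure that never estimates the true levels.

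## 1 Introduction

Offline alignment fits a policy to logged human comparisons. Annotators can be protected by passing each label through randomized response. Zhou et al. (2025) showed that SquareχPO, a square-loss variant of χPO (Huang et al., 2025a), then has suboptimality of order $c(\epsilon)\sqrt{C\log N/n}$. Weng et al. (2026) obtained the same rate with a log loss and sharpened the dependence on corruption. Both works put $\epsilon$ inside the loss and assume that every annotator uses it.

The randomizer, however, runs on the annotator's device. She may want more protection for a medical prompt than for a coding prompt, and reporting that choice would disclose what she finds sensitive. We therefore let her choose any level in $[\epsilon,\bar\epsilon]$ without reporting it. If the levels were reported, the learner could add noise and return to the usual model at level $\epsilon$. Any further loss is thus caused by secrecy alone.

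> **Q1.** Can another change of loss function handle hidden levels?

**Contribution 1.** Not at the known-level rate. Every loss minimizer is either inconsistent or limited to $n^{-1/3}$, even when all annotators share one level (Theorem 1). The square loss and the log loss are inconsistent.

> **Q2.** Can any learner keep the known-level rate?

**Contribution 2.** Yes, provided the level is fixed before the second response is shown (Theorem 2). It may depend arbitrarily on the prompt, the first response and all earlier records. No prompt needs to occur twice, so the levels themselves may be impossible to estimate.

> **Q3.** Does the order of choosing and reading matter?

**Contribution 3.** It changes the exponent. If the level may depend on both responses, the minimax rate acquires a cube-root term, for which we prove matching bounds (Theorems 2 and 3).

> **Q4.** What happens under a general preference model?

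**Contribution 4.** The separation widens. The minimax winner is learnable at rate $n^{-1/2}$ in the first order and is not identifiable in the second (Theorem 4).

The table summarizes the rates for a constant reward range. Here $\lambda\asymp c(\epsilon)^2\log N/n$, and $\gamma=1-c(\bar\epsilon)/c(\epsilon)$ measures the spread of the levels. Coverage factors are omitted in the last row.

| | Level chosen before the second response | Level chosen after it |
|---|---|---|
| Bradley–Terry | $\Theta(\sqrt{C\lambda})$ | $\Theta\big(\sqrt{C\lambda}+\min\{\gamma,(\gamma C^2\lambda)^{1/3}\}\big)$ |
| General | $O(\sqrt\lambda)$ | $O(\sqrt\lambda+\gamma)$ and $\Omega(\gamma)$ |

Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

### 2.1 Offline Alignment

Prompts lie in a countable set and responses in a finite set. The triples $u_i=(x_i,a_i^0,a_i^1)$, $i\le n$, are i.i.d. The prompt $x_i$ is drawn from an unknown $\rho$. The two responses are independent draws from a known, positive $\pi_{\rm ref}(\cdot|x_i)$. The clean label $y_i\in\{\pm1\}$ equals $1$ when $a_i^1$ is preferred. Its mean given $u_i$ and the past is $h^\star(u_i)$.

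The concentrability of a policy is
$$C^\pi=\mathbb E_{x\sim\rho}C^\pi_x,\qquad C^\pi_x=\sum_a\frac{\pi(a|x)^2}{\pi_{\rm ref}(a|x)}.$$

**Bradley–Terry (BT) model.** The learner has a class $\mathcal R$ of $N\ge2$ rewards with values in $[0,R]$, where $R\ge1$. For $r\in\mathcal R$, put
$$h_r(u)=\tanh\frac{r(x,a^1)-r(x,a^0)}2 .$$
We assume $h^\star=h_{r^\star}$ for some $r^\star\in\mathcal R$. The suboptimality gap is $\mathsf{SG}(\hat\pi;\pi^\star)=\mathbb E_{\pi^\star}r^\star-\mathbb E_{\hat\pi}r^\star$.

**General preference model.** The learner has a class $\mathcal L$ of $N$ functions $\ell(x,a,b)=-\ell(x,b,a)\in[-1,1]$. Put $h_\ell(u)=\ell(x,a^1,a^0)$ and assume $h^\star=h_{\ell^\star}$ for some $\ell^\star\in\mathcal L$. Write $\ell^\star(\pi,\pi')$ for the mean of $\ell^\star(x,a,b)$ under $x\sim\rho$, $a\sim\pi$, $b\sim\pi'$. By antisymmetry, the duality gap of $\hat\pi$ over a class $\Pi$ is $2\max_{\pi\in\Pi}\ell^\star(\pi,\hat\pi)$.

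### 2.2 SquareχPO

Randomized response at level $\epsilon$ reports $z=y$ with probability $e^\epsilon/(1+e^\epsilon)$, and $z=-y$ otherwise. Hence $\mathbb E[z|y]=y/c(\epsilon)$, where $c(\epsilon)=1/\tanh(\epsilon/2)$. Up to clipping, SquareχPO minimizes
$$\sum_i\big(h_r(u_i)-c(\epsilon)z_i\big)^2$$
over the implicit rewards $r=\beta\phi(\pi/\pi_{\rm ref})$, $\pi\in\Pi$, where $\phi(t)=t+\log t$.

The assumptions of Zhou et al. yield a class $\mathcal R$ with $N\le|\Pi|$: shift each implicit reward to have minimum zero at every prompt, and truncate it at $R$. This recovers $r^\star$ up to irrelevant prompt-wise constants. Conversely, the regularized optimal policies of any $\mathcal R$ satisfy their assumptions. Our upper and lower bounds therefore both apply to their setting.

### 2.3 Hidden Privacy Levels in Preference Data

Fix $0<\epsilon\le\bar\epsilon\le\infty$. Annotator $i$ applies randomized response at a level $\epsilon_i\in[\epsilon,\bar\epsilon]$, and the learner sees only $(u_i,z_i)$. Let $\mathcal F_{i-1}$ denote the past.

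**Definition 1 (LTR and RTL).** Let $v_i$ be the part of $u_i$ that the annotator has read when she chooses $\epsilon_i$.

- **Level-then-response (LTR):** $v_i=(x_i,a_i^0)$.
- **Response-then-level (RTL):** $v_i=(x_i,a_i^0,a_i^1)$.

In both settings, $\epsilon_i$ is conditionally independent of $(u_i,y_i)$ given $(\mathcal F_{i-1},v_i)$, and is otherwise arbitrary.

The level does not depend on the label, so each annotator receives the label privacy she chose. Write
$$c=c(\epsilon),\qquad\theta_0=\frac1c,\qquad\theta_1=\frac1{c(\bar\epsilon)},\qquad\gamma=1-\frac{\theta_0}{\theta_1},\qquad\lambda=\frac{c^2\log(N/\zeta)}n,$$
where $\zeta$ is a failure probability. Definition 1 gives
$$\mathbb E[z_i\mid\mathcal F_{i-1},u_i]=\vartheta_i(v_i)\,h^\star(u_i)\tag{1}$$
for an unknown $\mathcal F_{i-1}$-measurable function $\vartheta_i$ with values in $[\theta_0,\theta_1]$. Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants.

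**Remark 1.** Our upper bounds use only (1). They therefore also cover label flipping at an unknown, instance-dependent rate bounded away from $1/2$.

## 3 Bradley–Terry Preference Model

### 3.1 Limits of Loss Minimization

A *loss minimizer* fixes a real-valued loss $\psi(h,z)=\psi(-h,-z)$, which may depend on $\epsilon,\bar\epsilon,R$. It selects
$$\hat r\in\arg\min_{r\in\mathcal R}\sum_i\psi(h_r(u_i),z_i),$$
breaking ties without using the data. It then outputs a policy that depends on the data only through $\hat r$, and whose ratio to $\pi_{\rm ref}$ is nondecreasing in $\hat r(x,\cdot)$. Both χPO and SquareχPO have this form, as does the log-loss method of Weng et al.

**Theorem 1.** *Let $\epsilon<\bar\epsilon$ and fix a loss minimizer.*

1. *Suppose $\psi(\cdot,z)$ is nonconstant on $(0,\tanh(R/2)]$ for some $z$. Then there is an instance with $N=2$, $C^{\pi^\star}=2$ and one common level in $\{\epsilon,\bar\epsilon\}$ on which $\liminf_n\mathbb E\,\mathsf{SG}>0$.*
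2. *Otherwise, for all $n\ge1$ and $N,C\ge2$, there is an instance with $|\mathcal R|\le N$, $C^{\pi^\star}\le C$ and common level $\epsilon$ on which*
$$\mathbb E\,\mathsf{SG}\gtrsim R\min\{1,(C^2c^2\log N/n)^{1/3}\}.$$

A loss that uses the strength of a preference is misled by the hidden level. A loss that uses only its sign discards too much information.

### 3.2 The Consensus-Brier Algorithm

Fix a prompt, a score $\hat f$ on responses, and parameters $\beta>0$, $\Gamma\ge0$. Let $\mathrm{Tilt}_{\beta,\Gamma}(\hat f)$ be the distribution whose density with respect to $\pi_{\rm ref}$ is
$$w(a)=\begin{cases}(\Gamma+\hat f(a)-Z)/\beta,&\hat f(a)>Z,\\ w_0,&\hat f(a)=Z,\\0,&\hat f(a)<Z.\end{cases}$$
Here $Z$ and $w_0\in[0,\Gamma/\beta]$ make the total mass one. They exist because the mass above $Z$ decreases from $\infty$ to $0$ as $Z$ grows, and $w_0$ fills each jump. For $\Gamma=0$, this is the $\chi^2$-regularized policy of Huang et al. (2025b).

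**Algorithm 1 (Consensus-Brier).**

1. Let $p_1$ be uniform on $\mathcal R$.
2. For $i=1,\dots,n$:
   - **Consensus.** For each $v$, choose numbers $\theta_{i,r}(v)\in[\theta_0,\theta_1]$, $r\in\mathcal R$, that minimize
   $$\mathbb E_u\Big[\operatorname{Var}_{r\sim p_i}\big(\theta_{i,r}(v)\,h_r(u)\big)\,\Big|\,v\Big],$$
   breaking ties by a fixed rule. Set $g_{i,r}(u)=\theta_{i,r}(v)h_r(u)$.
   - **Update.** Set $p_{i+1}(r)\propto p_i(r)\exp\big(-(g_{i,r}(u_i)-z_i)^2/32\big)$.
3. The output policy $\hat\pi$ answers $x$ by drawing $i$ uniformly from $[n]$ and $r\sim p_i$, and then proceeding as follows.
   - Under LTR, draw $a^0\sim\pi_{\rm ref}(\cdot|x)$ and sample from $\mathrm{Tilt}_{\beta,0}(g_{i,r}(x,a^0,\cdot))$.
   - Under RTL, sample from $\mathrm{Tilt}_{\beta,\Gamma}(r(x,\cdot))$.

The consensus step is a convex quadratic program. It needs to be solved only at the values of $v$ that are encountered.

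#### 3.2.1 Intuition behind Consensus-Brier

**1. Levels that minimize disagreement.** Before seeing the label, the algorithm gives every candidate a fictitious privacy level, chosen to make the candidates agree as much as possible. Any remaining disagreement cannot be explained by the annotator's choice. The label resolves it in favor of $r^\star$ on average, whichever level she used.

**2. The first response as an anchor.** Under LTR, all possible second responses are compared with $a^0$ at the same level. The unknown factor rescales their scores without changing their order. Under RTL, each pair has its own factor, which can hide a reward difference of order $\gamma$. Such differences must be resolved by direct comparisons. The jump $\Gamma$ makes the policy rely on ranks at that scale.

#### 3.2.2 Theoretical Guarantees

**Theorem 2.** *Fix $C\ge1$. In each setting, there are choices of $\beta$ and $\Gamma$ such that, with probability at least $1-\zeta$, Algorithm 1 satisfies the following for every $\pi^\star$ with $C^{\pi^\star}\le C$:*
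$$\mathsf{SG}_{\rm LTR}\lesssim e^{R}\sqrt{C\lambda},$$
$$\mathsf{SG}_{\rm RTL}\lesssim\min\Big\{e^R\Big(\sqrt{C\lambda}+\min\{\gamma,(\gamma C^2\lambda)^{1/3}\}\Big),\ R\,(C^2\lambda)^{1/3}\Big\}.$$

**Theorem 3.** *Let $N,C\ge2$ and $\lambda_0=c^2\log N/n$. For every learner and each bound below, there is an instance with $|\mathcal R|\le N$ and $C^{\pi^\star}\le C$ on which that bound holds:*
$$\mathbb E\,\mathsf{SG}_{\rm LTR}\gtrsim\min\{1,\sqrt{C\lambda_0}\},$$
$$\mathbb E\,\mathsf{SG}_{\rm RTL}\gtrsim\min\Big\{1,\ \sqrt{C\lambda_0}+\min\{\gamma,(\gamma C^2\lambda_0)^{1/3}\}\Big\},$$
$$\mathbb E\,\mathsf{SG}_{\rm RTL}\gtrsim R\min\{1,(C^2\lambda_0)^{1/3}\}\qquad\text{if }\gamma\ge1/2.$$

For constant $R$, these theorems and the trivial bound $\mathsf{SG}\le R$ determine both minimax rates in $n,N,C,\epsilon$ and $\bar\epsilon$. For $\gamma\ge1/2$, the RTL rate is also tight in $R$.

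**Interplay between choosing and reading.** Take $R$ constant and $\gamma\ge1/2$. A small gap $\delta$ requires $\Theta(c^2C\log N/\delta^2)$ labels under LTR and $\Theta(c^2C^2\log N/\delta^3)$ under RTL. An interface can avoid the larger cost by locking the level before it displays the second response.

**Comparison with prior private alignment.** Zhou et al. and Weng et al. prove a bound of order $e^{2R}(V_{\max}/R)\sqrt{C\lambda}$ for a known common level, where $V_{\max}\ge R$ bounds implicit reward differences. Our LTR bound is no larger, and it allows arbitrary hidden levels, including $\bar\epsilon=\infty$.

**Comparison with prior robust alignment.** One could treat the missing noise as corruption applied after privatization. The bound of Weng et al. for that model contains a term proportional to $\sqrt C\,c\,\alpha$, where $\alpha$ is the corruption rate. This term does not vanish with $n$, whereas both bounds in Theorem 2 do. The random-flipping guarantee of Chowdhury et al. (2024) assumes one known flip rate.

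## 4 General Preference Model

At every prompt there is a minimax winner $\pi^\circ(\cdot|x)$, meaning that $\mathbb E_{a\sim\pi^\circ}\ell^\star(x,a,b)\ge0$ for all $b$. Assume that some such winner has $C_x^{\pi^\circ}\le C^\circ$ for all $x$, with $C^\circ$ known.

**(i) Preference estimation.** Run Steps 1 and 2 of Algorithm 1 on $\mathcal L$.

**(ii) Policy extraction.** Given $x$, draw $i$ uniformly and $\ell\sim p_i$. Put $(F,t)=(c\,g_{i,\ell},0)$ under LTR and $(F,t)=(h_\ell,\gamma)$ under RTL. For a density $w$ with respect to $\pi_{\rm ref}(\cdot|x)$, write $(Fw)(b)=\mathbb E_{a\sim\pi_{\rm ref}}[w(a)F(x,b,a)]$. Respond according to a density that minimizes
$$\mathbb E_{b\sim\pi_{\rm ref}}\big(-(Fw)(b)-t\big)_+^2\qquad\text{subject to}\qquad\mathbb E_{\pi_{\rm ref}}w^2\le C^\circ .$$

### 4.1 Theoretical Guarantees

**Theorem 4.** *With probability at least $1-\zeta$, this policy satisfies, for every $\pi$,*
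$$\ell^\star(\pi,\hat\pi)\le16\sqrt{C^\circ C^\pi\lambda}+\begin{cases}0&\text{under LTR},\\2\gamma&\text{under RTL}.\end{cases}$$
*Conversely, under RTL there is a class of two models, with one prompt and three equally likely responses, such that for every $n$ and every learner, $\mathbb E\max_\pi\ell^\star(\pi,\hat\pi)\ge\gamma/24$ under one of the two.*

The LTR result rests on an invariance. Multiplying all payoffs against a given opponent response by a positive number does not change whether a policy loses to that response.

## 5 Key Techniques Highlight

All upper bounds use the following lemma. The index $\star$ denotes the true candidate.

**Lemma 1 (Least squares with hidden levels).** *Under (1), with probability at least $1-\zeta$,*
$$\bar D:=\frac1n\sum_{i=1}^n\mathbb E_{r\sim p_i}\mathbb E_u\big(g_{i,r}(u)-g_{i,\star}(u)\big)^2\le\frac{64\log(N/\zeta)}n .$$

The function $g_{i,\star}$ need not be close to the true label mean. It is, however, always $h^\star$ times an admissible factor, and this suffices for choosing a policy.

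For BT preferences, a second lemma converts this guarantee into regret. It bounds a *positive part* under a coupling, so its conclusion passes through any increasing Lipschitz change of score. At a fixed prompt, unmarked expectations and $L^2$ norms are over independent $a,b\sim\pi_{\rm ref}(\cdot|x)$.

**Lemma 2 (One-sided transport).** *Suppose that functions $f,\hat f$ and $\eta\ge0$ satisfy*
$$f(b)-f(a)\le\hat f(b)-\hat f(a)+\Gamma/2+\eta(a)+\eta(b)\quad\text{for all }a,b.\tag{2}$$
*Let $I(a,b)=(f(b)-f(a))_+\mathbf 1\{\hat f(b)\le\hat f(a)\}$. For every $\pi^\star$, there is a coupling of $A\sim\mathrm{Tilt}_{\beta,\Gamma}(\hat f)$ and $B\sim\pi^\star(\cdot|x)$ such that*
$$\mathbb E\big(f(B)-f(A)\big)_+\le3\beta C_x^{\pi^\star}+\frac{4\|\eta\|^2}\beta+\frac{2\Gamma\|I\|^2}{\beta^2}.$$

## 6 Discussion

The LTR guarantee extends in two directions.

**Proposition 1.** *Consider the BT model under LTR.*

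1. *Without knowing $\epsilon$ or $\bar\epsilon$, a learner can attain the bound of Theorem 2 with $N$ replaced by $N\lceil\log_2 2n\rceil$.*
2. *Suppose the labels also undergo $\alpha$-Huber corruption, independently of the levels. Put $\tau=2\alpha$ if corruption precedes privatization, and $\tau=2c\alpha$ if it follows. A learner that knows $\epsilon,\bar\epsilon$ and $\tau$ can attain the bound of Theorem 2 plus $2e^R\tau$.*

Our results are statistical. Algorithm 1 keeps a weight for every candidate, and its output need not belong to the original policy class. We have not shown that the factor $e^R$ or the coverage factors in Theorem 4 are optimal. The rates are also worst-case over the range of levels. A learner who is told the levels can do better on instances where most annotators choose weak privacy.

## 7 Conclusion

Annotators can keep their privacy levels secret at no minimax cost if they choose them before reading the second response. Choosing afterwards loses the parametric rate under BT preferences and loses consistency under general preferences. Whether an oracle-efficient method attains the LTR rate remains open.

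## A Additional Related Work

**Heterogeneous privacy and noise.** Personal privacy levels were studied by Jorgensen et al. (2015) and Alaggan et al. (2016). As a noise model, RTL places bounded noise in the sense of Massart and Nédélec (2006) on top of BT labels. Moitra et al. (2016) showed that helpful changes to the data can make community detection harder, and Theorem 3 is a phenomenon of the same kind. LTR resembles the semiparametric bandits of Krishnamurthy et al. (2018), with a multiplicative nuisance in place of their additive one. We know of no earlier separation between the two orders.

**Origins of the tools.** Choosing the least distinguishable members of convex hypotheses is the classical idea behind robust tests (Huber and Strassen, 1973). Appel and Kosoy (2025) use a barycenter of convex hypotheses for online estimation in Hellinger distance. Lemma 1 is a square-loss version of that idea, combined with averaged exponential weights (Juditsky et al., 2008). Sriraman and Block (2026) analyze rank-based selection through pairwise disagreements, which also enter Lemma 2. Amortila et al. (2024) showed that pointwise misspecification need not be amplified by coverage, as in Proposition 1(2).

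## B Least-Squares Regression with Hidden Levels

We prove Lemma 1 in a more general form, needed for Proposition 1. Give each candidate $r$ and each $v$ a nonempty compact convex set $S_r(v)$ of $[-1,1]$-valued functions on the triples $u$ consistent with $v$. Let the consensus step minimize the same variance over $g_{i,r}\in S_r(v)$. Assume that
$$m_i(u)=\mathbb E[z_i\mid\mathcal F_{i-1},u_i=u]$$
belongs to $S_\star(v)$ for each $v$. Algorithm 1 is the case $S_r(v)=\{\theta h_r:\theta\in[\theta_0,\theta_1]\}$.

*Proof of Lemma 1.* Fix $i$ and drop it from $p,g,m$. These objects are $\mathcal F_{i-1}$-measurable. Put $\bar g=\sum_rp(r)g_r$ and $d_r=g_r-g_\star$.

In the inner product $\mathbb E_u[\,\cdot\,|v]$, the gradient of the variance with respect to $g_\star$ is $2p(\star)(g_\star-\bar g)$. Since $p(\star)>0$ and $m\in S_\star(v)$, first-order optimality gives
$$\mathbb E_u[(g_\star-\bar g)(m-g_\star)\mid v]\ge0\quad\text{for every }v.\tag{3}$$

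At the record $(u_i,z_i)$, let
$$X_r=(g_r-z_i)^2-(g_\star-z_i)^2=d_r^2+2d_r(g_\star-z_i).$$
Then $|X_r|\le4$ and $X_r^2\le16d_r^2$. Using $e^{-s}\le1-s+s^2$ for $|s|\le1$, we get
$$\frac{p_i(\star)}{p_{i+1}(\star)}=\sum_rp(r)e^{-X_r/32}\le1-\frac1{64}\sum_rp(r)d_r^2-\frac1{16}(g_\star-\bar g)(z_i-g_\star).$$

Let $D_i=\sum_rp(r)\mathbb E_ud_r^2$. By (3), the expectation of the right side given $\mathcal F_{i-1}$ is at most $1-D_i/64\le e^{-D_i/64}$. Hence
$$Y_i=\frac{\exp\big(\sum_{j\le i}D_j/64\big)}{p_{i+1}(\star)}$$
is a nonnegative supermartingale with $Y_0=N$. By Markov's inequality, $Y_n\le N/\zeta$ with probability at least $1-\zeta$. Since $p_{n+1}(\star)\le1$, the claim follows. ∎

## C Additional Details on Section 3

We use three elementary inequalities, valid for $R\ge1$:
$$|s-t|\le e^R\,|\tanh(s/2)-\tanh(t/2)|\qquad(|s|,|t|\le R),\tag{4}$$
$$t\le3R\tanh(t/2)\qquad(0\le t\le R),\tag{5}$$
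$$|h-h'|\le\gamma+c\,|\theta h-\theta'h'|\qquad(|h|,|h'|\le1,\ \ \theta,\theta'\in[\theta_0,\theta_1]).\tag{6}$$

For (4), the derivative of $\tanh(t/2)$ is at least $1/(1+\cosh R)\ge e^{-R}$. For (5), use concavity and $\tanh(1/2)>1/3$. For (6), assume $\theta\ge\theta'$ by symmetry and write
$$h-h'=(\theta h-\theta'h')/\theta-(1-\theta'/\theta)h'.$$

### C.1 Proof of Lemma 2

Let $w$ and $w^\star$ be the densities of the tilt and of $\pi^\star$, and write $C_x=\|w^\star\|^2$. Put $s=\min\{w^\star,w/2\}$, so that $\mathbb Es\le1/2$.

With probability $\mathbb Es$, draw $A=B$ with density proportional to $s$. Otherwise, draw $A$ and $B$ independently, with densities proportional to $w-s$ and $\tilde w:=w^\star-s=(w^\star-w/2)_+$. This coupling has the correct marginals, and
$$\mathbb E(f(B)-f(A))_+\le2\,\mathbb E\big[w(a)\tilde w(b)(f(b)-f(a))_+\big].\tag{7}$$

Suppose $w(a)>0$. Then $\hat f(a)\ge Z$ and $\hat f(a)-Z\ge\beta w(a)-\Gamma$. By (2),
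$$f(b)-f(a)\le\hat f(b)-Z+\tfrac32\Gamma-\beta w(a)+\eta(a)+\eta(b).$$
There are three cases.

- If $\hat f(b)>Z$, then $\hat f(b)-Z+\frac32\Gamma\le\frac32\beta w(b)$.
- If $\hat f(b)\le Z$ and $\beta w(a)>2\Gamma$, then $\frac32\Gamma-\beta w(a)\le-\beta w(a)/4$.
- If $\hat f(b)\le Z$ and $\beta w(a)\le2\Gamma$, then $(f(b)-f(a))_+=I(a,b)$.

In every case,
$$(f(b)-f(a))_+\le\tfrac32\beta w(b)+\eta(b)+\big(\eta(a)-\tfrac14\beta w(a)\big)_++\mathbf 1\{\beta w(a)\le2\Gamma\}I(a,b).$$
We integrate the four terms against $w(a)\tilde w(b)$, using $\mathbb Ew=1$ and $\tilde w\le w^\star$.

1. Since $w\tilde w\le(w^\star)^2/2$, the first contributes at most $\frac34\beta C_x$.
2. The second contributes at most $\sqrt{C_x}\|\eta\|\le\frac14\beta C_x+\|\eta\|^2/\beta$.
3. Since $w\eta-\beta w^2/4\le\eta^2/\beta$, the third contributes at most $\|\eta\|^2/\beta$.
4. Since $\mathbb E[w^2\mathbf 1\{\beta w\le2\Gamma\}]\le2\Gamma/\beta$, the fourth contributes at most $\sqrt{2\Gamma C_x/\beta}\,\|I\|\le\frac12\beta C_x+\Gamma\|I\|^2/\beta^2$.

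Summing and applying (7) proves the lemma. ∎

### C.2 Proof of Theorem 2

We work on the event of Lemma 1, where $c^2\bar D\le64\lambda$.

**LTR.** Fix $i,r,x,a^0$. Apply Lemma 2 with
$$\Gamma=0,\qquad\hat f=g_{i,r}(x,a^0,\cdot),\qquad f=g_{i,\star}(x,a^0,\cdot),\qquad\eta=|f-\hat f|.$$
Here $f(a)=\theta\tanh\big((r^\star(x,a)-r^\star(x,a^0))/2\big)$, where $\theta\ge1/c$ does not depend on $a$. By monotonicity and (4),
$$r^\star(x,b)-r^\star(x,a)\le e^Rc\,(f(b)-f(a))_+.\tag{8}$$
Take expectations under the coupling, and average over $a^0,x,r,i$. This gives
$$\mathsf{SG}\le e^Rc\,(3\beta C+4\bar D/\beta).$$
The choice $\beta=8\sqrt{\log(N/\zeta)/(Cn)}$ yields $\mathsf{SG}\le56e^R\sqrt{C\lambda}$.

**RTL.** Fix $i,r,x$ and suppress $x$. Put $d(a,b)=(g_{i,r}-g_{i,\star})(x,a,b)$. The average of $\|d\|^2$ over $x,r,i$ is $\bar D$. We derive one bound on inversions and one on values.

If $r(b)\le r(a)$ and $r^\star(b)>r^\star(a)$, then $g_{i,r}\le0$ and $g_{i,\star}\ge h^\star/c$ at this pair. Thus $h^\star\le c|d|$ there. With $f=r^\star$ and $\hat f=r$, inequality (5) gives
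$$\|I\|^2\le9R^2c^2\|d\|^2.\tag{9}$$

Next, (4) and (6) give
$$|(r^\star-r)(b)-(r^\star-r)(a)|\le e^R(\gamma+c|d(a,b)|).$$
Average over $a$. With $\mu=\mathbb E(r^\star-r)$ and $\eta(b)=e^Rc\,\mathbb E_a|d(a,b)|$, we obtain
$$|r^\star-r-\mu|\le e^R\gamma+\eta,\qquad\|\eta\|^2\le e^{2R}c^2\|d\|^2.\tag{10}$$

We now apply Lemma 2 with $\hat f=r$ in three ways, averaging over $x,r,i$ each time.

*(a) Take $\Gamma=4e^R\gamma$ and $f=r^\star$.* Condition (2) follows from (10). Together with (9), this gives
$$\mathsf{SG}\lesssim\beta C+e^{2R}\lambda/\beta+e^RR^2\gamma\lambda/\beta^2.$$
With $\beta=e^R\sqrt{\lambda/C}+(e^RR^2\gamma\lambda/C)^{1/3}$, we get $\mathsf{SG}\lesssim e^R\big(\sqrt{C\lambda}+(\gamma C^2\lambda)^{1/3}\big)$.

*(b) Take $\Gamma=0$.* Let $\xi$ be $r^\star-r-\mu$ clipped to $[-e^R\gamma,e^R\gamma]$, and put $f=r^\star-\xi$. Then $|f-r-\mu|\le\eta$, so (2) holds. Hence
$$\mathsf{SG}\lesssim e^R\gamma+\beta C+e^{2R}\lambda/\beta.$$
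With $\beta=e^R\sqrt{\lambda/C}$, we get $\mathsf{SG}\lesssim e^R(\gamma+\sqrt{C\lambda})$.

*(c) Take $\Gamma=4R$ and $f=r^\star$.* Both rewards lie in $[0,R]$, so (2) holds with $\eta=0$. By (9),
$$\mathsf{SG}\lesssim\beta C+R^3\lambda/\beta^2.$$
With $\beta=R(\lambda/C)^{1/3}$, we get $\mathsf{SG}\lesssim R(C^2\lambda)^{1/3}$.

All three bounds involve only known parameters, so the learner can use the best choice. ∎

### C.3 Proof of Theorem 3

**A common construction.** Let $k=\lfloor\log_2N\rfloor$, $p\in(0,1/3]$ and $q=p/(C-1)$. Each prompt $j\in[k]$ has mass $p/k$. A further prompt carries the remaining mass and has zero reward. The responses $+,-,\circ$ have reference probabilities $q,q,1-2q$.

Rewards are indexed by $s\in\{+,-\}^k$. In each family below, response $s_j$ is best at prompt $j$ by a margin of at least $\Delta$. The comparator plays $s_j$ at prompt $j$ and follows $\pi_{\rm ref}$ at the remaining prompt. Thus $C^{\pi^\star}=p/q+1-p\le C$.

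Suppose that flipping one coordinate of $s$ changes the law of $z$ only on a set of triples of probability at most $\omega$. Suppose also that both label means have absolute value at most $m$ on that set. We claim that
$$n\omega m^2\le1/4\quad\Longrightarrow\quad\max_s\mathbb E_s\,\mathsf{SG}\ge p\Delta/6.\tag{11}$$

Two signs with means $\sin\varphi$ and $\sin\varphi'$, for $\varphi,\varphi'$ in the range of $\arcsin$, have Hellinger affinity $\cos((\varphi-\varphi')/2)$. On the set in question, this is at least $\sqrt{1-m^2}\ge1-m^2$. The affinity of the two datasets is therefore at least $(1-\omega m^2)^n\ge3/4$. Their total variation distance is at most $\sqrt{1-9/16}<2/3$.

Consequently, for $s,s'$ differing only at $j$,
$$\mathbb E_s[1-\hat\pi(s_j|j)]+\mathbb E_{s'}[1-\hat\pi(s'_j|j)]\ge1/3.$$
Averaging over $s$ and summing over $j$ proves (11).

**The square-root term.** Let $r_s(j,a)=\mathbf 1\{a=s_j\}$, and let everyone use level $\epsilon$. This is allowed in both settings. We may take $\Delta=1$, $\omega=4pq/k$ and $m=1/(2c)$. Then (11) applies with
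$$p=\min\Big\{\tfrac13,\ \tfrac12\sqrt{(C-1)kc^2/n}\Big\}.$$
This gives a lower bound of order $\min\{1,\sqrt{C\lambda_0}\}$.

**The cube-root term.** Assume $\gamma>0$. Put $\Delta=\gamma R$ and
$$r_s(j,s_j)=R,\qquad r_s(j,-s_j)=R-\Delta,\qquad r_s(j,\circ)=0.\tag{12}$$
Annotators use level $\epsilon$, except on the pair $\{-s_j,\circ\}$ at prompt $j$. There they use the level with factor
$$\theta=\theta_0\,\frac{\tanh(R/2)}{\tanh((1-\gamma)R/2)}.$$
By concavity of $\tanh$, we have $\theta_0\le\theta\le\theta_0/(1-\gamma)=\theta_1$. So this choice is allowed under RTL.

Now $+$ and $-$ beat $\circ$ with exactly the same reported probability. Only the pair $\{+,-\}$ carries information about $s_j$. Writing $t=\tanh(\Delta/2)$, we may take $\omega=2pq^2/k$ and $m=t/c$. Then (11) applies with
$$p=\min\Big\{\tfrac13,\ \tfrac12\big((C-1)^2kc^2/(nt^2)\big)^{1/3}\Big\},$$
and gives
$$\max_s\mathbb E_s\,\mathsf{SG}\gtrsim\Delta\min\{1,(C^2\lambda_0/t^2)^{1/3}\}.\tag{13}$$

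Using $t\le\Delta$ and $R\ge1$, the right side is at least $\min\{\gamma,(\gamma C^2\lambda_0)^{1/3}\}$. Taking the harder of the two families proves the second bound of the theorem. Using $t\le1$ in (13) proves the third. ∎

### C.4 Proof of Theorem 1

Let $H=\tanh(R/2)$. Let $\Psi_g(h)$ be the mean of $\psi(h,z)$ when $\mathbb Ez=g$. It is affine in $g$.

**Part 1.** Suppose, for contradiction, that
$$\Psi_{\theta h}(h)\le\Psi_{\theta h}(h')\quad\text{for all }h,h'\in(0,H]\text{ and }\theta\in\{\theta_0,\theta_1\}.$$
Both sides are affine in $\theta$, so the inequality holds on all of $[\theta_0,\theta_1]$.

If $h<h'<h\theta_1/\theta_0$, the intervals $[\theta_0h,\theta_1h]$ and $[\theta_0h',\theta_1h']$ overlap in an interval of positive length. On the overlap, $\Psi_g(h)=\Psi_g(h')$. Hence $\psi(h,\cdot)=\psi(h',\cdot)$. Chaining such pairs makes $\psi(\cdot,z)$ constant on $(0,H]$, a contradiction.

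So some $h,h',\theta$ satisfy $\Psi_{\theta h}(h')<\Psi_{\theta h}(h)$. Let everyone use the level with factor $\theta$. Take two equally likely responses, two prompts, and $\mathcal R=\{r^\star,r'\}$.

- At the first prompt, of mass $1-p$, the two rewards give the pair $(0,1)$ the values $h$ and $h'$, respectively.
- At the second prompt, $r^\star=R\,\mathbf 1\{a=1\}$ and $r'=R\,\mathbf 1\{a=0\}$.

For a small fixed $p$, the reward $r'$ has strictly smaller expected loss. By the law of large numbers, it is selected with probability tending to one. The output then puts probability at least $1/2$ on response $0$ at the second prompt. Its gap to the optimal policy, which has concentrability $2$, is at least $pR/2$.

**Part 2.** By symmetry, $\psi$ depends on $h\in[-H,H]$ only through its sign. Use the rewards (12) with $\Delta=R/2$ and common level $\epsilon$. All candidates have the same sign on every pair except $\{+,-\}$. The output is therefore unchanged if the labels of all other pairs are erased. Applying (11) to the erased data gives (13) with $\Delta=R/2$, and $t\le1$ completes the proof. ∎

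### C.5 Proof of Proposition 1

**Part 1.** Use candidates $(r,j)$ for $1\le j\le\lceil\log_2 2n\rceil$, with sets $\{\theta h_r:2^{-j}\le\theta\le1\}$. If $c\le2n$, choose $j$ with $c\le2^j\le2c$. The candidate $(r^\star,j)$ satisfies the assumption of Appendix B, and (8) holds with $2c$ in place of $c$. The LTR choice of $\beta$ does not involve $\epsilon$. If $c>2n$, the claimed bound exceeds $R$ and holds trivially.

**Part 2.** Let $S_r(v)$ consist of the $[-1,1]$-valued functions $\theta h_r+\xi$ with $\theta\in[\theta_0,\theta_1]$ and $|\xi|\le\tau\theta$ pointwise. This set is compact and convex.

Corruption before privatization shifts the mean in (1) by at most $2\alpha\vartheta_i$. Corruption after privatization shifts it by at most $2\alpha\le2c\alpha\vartheta_i$. In both cases the label mean lies in $S_\star(v)$, so Lemma 1 applies. The right side of (8) increases by $2e^R\tau$, and the rest of the LTR proof is unchanged. ∎

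## D Additional Details on Section 4

*Proof of Theorem 4.* **Upper bounds.** Work on the event of Lemma 1. Fix $i,\ell,x$, and put
$$d(b,a)=(g_{i,\ell}-g_{i,\star})(x,b,a),\qquad\bar d(b)=\big(\mathbb E_ad(b,a)^2\big)^{1/2}.$$
In both settings, there is a function $\kappa(b)\ge1$ such that
$$|F(x,b,a)-\kappa(b)h^\star(x,b,a)|\le t+c|d(b,a)|.$$
Under LTR, take $\kappa(b)=c\,\theta_{i,\star}(x,b)$. Under RTL, take $\kappa=1$ and use (6). By Cauchy–Schwarz, every feasible density $w$ satisfies
$$|Fw-\kappa\,h^\star w|\le t+c\sqrt{C^\circ}\,\bar d.\tag{14}$$

The density $w^\circ$ of the minimax winner is feasible and has $h^\star w^\circ\ge0$. By (14), the chosen minimizer $\hat w$ therefore satisfies
$$\|(-F\hat w-t)_+\|\le\|(-Fw^\circ-t)_+\|\le c\sqrt{C^\circ}\|d\|.$$
Using $\kappa\ge1$ and (14) again,
$$(-h^\star\hat w)_+\le(-\kappa\,h^\star\hat w)_+\le2t+(-F\hat w-t)_++c\sqrt{C^\circ}\,\bar d.$$

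By antisymmetry, $-(h^\star\hat w)(b)$ is the payoff of response $b$ against $\hat w$. Averaging over $b\sim\pi(\cdot|x)$ and applying Cauchy–Schwarz bounds the payoff of $\pi$ by
$$2t+2c\sqrt{C^\circ C_x^\pi}\,\|d\|.$$
Now average over $x,\ell,i$, apply Cauchy–Schwarz once more, and use $c^2\bar D\le64\lambda$. This gives the stated bound.

**Lower bound.** Define two models on responses $1,2,3$ by
$$\ell(1,2)=\ell(2,3)=\ell(3,1)=1,$$
$$\ell'(1,2)=1-\gamma,\qquad\ell'(2,3)=\ell'(3,1)=1.$$
Under $\ell$, everyone uses level $\epsilon$. Under $\ell'$, annotators use $\bar\epsilon$ on the pair $\{1,2\}$ and $\epsilon$ elsewhere. Since $\theta_1(1-\gamma)=\theta_0$, the two data distributions are identical.

Suppose that no response earns more than $s\ge0$ against a policy $(p_1,p_2,p_3)$ in either model. The model $\ell$ gives
$$p_1\le p_2+s,\qquad p_2\le p_3+s,\qquad p_3\le p_1+s.$$
These imply $1\le3p_1+3s$ and $p_1\le p_3+2s$. The model $\ell'$ gives $p_3\le(1-\gamma)p_1+s$, so $\gamma p_1\le3s$. Therefore
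$$\gamma\le3\gamma p_1+3s\le12s.$$

Thus, for every policy, the two nonnegative quantities $\max_\pi\ell(\pi,\hat\pi)$ and $\max_\pi\ell'(\pi,\hat\pi)$ sum to at least $\gamma/12$. The learner's output has the same law under both models, so one of the two expectations is at least $\gamma/24$. ∎
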